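# When BinaryConnect Diverges: Sharp Stability Horizons of Binary Weight Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary weight neural networks are commonly trained with BinaryConnect. Zhang, Yin and Wang (2022) showed that under stochastic rounding, as the fan-in $d_1$ of the binary layer and the hidden width tend to infinity, this algorithm becomes kernel gradient descent on bounded time intervals. In this paper, we determine how long the resulting stability lasts at finite fan-in. For every $d_1\ge7$, we construct 20 training points on which the loss of a wide ReLU network grows exponentially at rate $\Theta(1/d_1)$, although a binary network fits them exactly and the limiting kernel predicts that their labels are learned. This rate is the largest possible for bounded features, and polynomial width suffices for the growth to occur. We then prove that a frozen Gaussian layer in front of the binary layer, as in the model of Zhang et al., reduces the worst-case rate to $e^{-\Theta(d_1)}$, with both an upper and a lower bound. The worst-case time over which training is stable is therefore linear in the fan-in without this layer and exponential with it.

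## 1 Introduction

Restricting the weights of a neural network to $\pm1$ saves memory and arithmetic, but leaves no gradient to follow. BinaryConnect (Courbariaux et al., 2015) keeps a real-valued buffer for each weight, rounds the buffer, and updates it with the gradient computed at the rounded weights. This update is in general not the gradient of the expected loss.

Zhang et al. (2022) gave a reason why it works anyway. They studied a ReLU network with one stochastically rounded layer, preceded by a frozen Gaussian "additional layer". When each binary neuron has many inputs, its pre-activation is nearly Gaussian, and the mean output is a smooth "quasi neural network". In the infinite-width limit, the BinaryConnect update is an unbiased gradient of that network. Training then follows a positive semidefinite neural tangent kernel (NTK), so in the small-step limit the loss of the mean output cannot increase.

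Their argument fixes the dataset and the training time before sending the fan-in to infinity. For real weights, NTK convergence holds for all time and in fixed input dimension once the hidden layer is wide enough (Du et al., 2019). One may hope for the same improvement here, at least when the fan-in is large.

In this paper, we show that this improvement is impossible, and we find the time scale on which stability is lost. Our main contributions are as follows:

- For features with bounded entries, the worst-case exponential growth rate of the loss is $\Theta(1/d_1)$ (Theorem 3). The lower bound is an explicit dataset on which the quasi neural network predicts the wrong sign for the learning of the labels. It applies to the actual stochastic algorithm, with constant step size and polynomial width (Theorem 4).
- With the Gaussian additional layer and a fixed input dimension $d\ge3$, the worst-case rate lies between $4^{-d_1}d_1^{-2}$ and $e^{-cd_1}$ (Theorem 5). The upper bound holds simultaneously for all datasets, whatever their size or separation, and the lower bound needs six points.

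## 2 Related work

**Quantized neural networks.** BinaryConnect is an instance of the straight-through estimator (Bengio et al., 2013). Li et al. (2017) analyzed it on convex losses. Bai et al. (2019) showed that its deterministic version can fail to converge, and Yin et al. (2019) showed that a poor surrogate for a quantized activation can be unstable near a minimum. Eamaz (2027) gave convergence guarantees for wide networks under deterministic rounding. The observation that the estimator replaces a finite difference by a derivative appears in Shekhovtsov and Yanush (2021) and Liu et al. (2023), and we use it throughout.

**Theory of deep learning and NTK.** The linearization of wide networks is due to Jacot et al. (2018); see also Chizat et al. (2019). Our Lemma 1 adapts this standard argument. Eilers et al. (2024) derived an asymmetric NTK for surrogate gradients. Their theorem on training assumes that its symmetric part is positive definite.

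The closest earlier result is by Eamaz (2026), who derived an asymmetric kernel for deterministically rounded networks. Theorem 3.1 of that paper gives three inputs in $\mathbb R^3$ on which the cross-entropy of a wide network with binary weights and activations grows at least linearly. Thus it is already known that width alone does not rescue straight-through training. In that example the first layer has fan-in three, and the backward pass also replaces the sign activation by the identity. We consider exact ReLU derivatives, unbiased rounding and arbitrarily large fan-in, where the update is asymptotically exact. To the best of our knowledge, neither divergence in this setting nor its dependence on the fan-in was known.

## 3 Preliminary

### 3.1 Stochastic rounding

Stochastic rounding of $\theta\in[-1,1]^n$ produces $w\in\{\pm1\}^n$ with independent coordinates and $\mathbb E_\theta w=\theta$. Suppose that $\theta$ has i.i.d. coordinates with mean zero and variance $\rho\in(0,1)$. Let $w,w'$ be two independent roundings of the same $\theta$. Then the $(w_i,w_i')$ are independent pairs of uniform signs with correlation $\rho$.

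Expand functions on the cube as $f=\sum_{I\subseteq[n]}\hat f(I)\prod_{i\in I}w_i$, and define

$$
\langle f,g\rangle_\rho=\mathbb E[f(w)g(w')]=\mathbb E[\mathbb E_\theta f\;\mathbb E_\theta g]=\sum_I\rho^{|I|}\hat f(I)\hat g(I).
$$

Let $D_if=\frac12(f|_{w_i=1}-f|_{w_i=-1})$. Writing $f=f_0+w_iD_if$, with $f_0$ independent of $w_i$, gives

$$
\partial_{\theta_i}\mathbb E_\theta f=\mathbb E_\theta D_if,\qquad
\langle D_if,g\rangle_\rho=\mathbb E\Big[f(w)g(w')\frac{w_i-\rho w_i'}{1-\rho^2}\Big].\tag{1}
$$

Also $\|f\|_\rho^2\le\mathbb Ef^2$ and $\|D_if\|_\rho\le\rho^{-1/2}\|f\|_\rho$. See O'Donnell (2014) for background.

### 3.2 NTK of the quasi neural network

Let $\psi(s)=\max(s,0)$, and let $\beta\ge0$ be the scale of the biases. For unit vectors with inner product $t$, the kernel of Zhang et al. (2022), with the output bias included, can be written as

$$
K_\infty(t)=\beta^2+(\beta^2+t)\,\mathbb E[\psi'(S)\psi'(S')]+\mathbb E[\psi(S)\psi(S')].
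$$

Here $S,S'$ are standard Gaussians with correlation $\rho t$. By the Hermite expansion, $K_\infty$ is a power series with nonnegative coefficients, and the coefficient of $t^2$ is at least $\rho/(2\pi)$. Setting $\rho=1$ gives the NTK for real weights.

## 4 Dynamics of binary weight neural network

### 4.1 Notations

We write $n=d_1$ for the fan-in and $m=d_2$ for the hidden width. A dataset consists of $N$ pairs $(p_\alpha,z_\alpha)$ with $p_\alpha\in\mathbb R^n$, $\|p_\alpha\|\le2$ and $|z_\alpha|\le1$. On $\mathbb R^N$ we use the inner product $\langle v,v'\rangle_{in}=\frac1N\sum_\alpha v_\alpha v_\alpha'$. We set $\operatorname{sgn}0=0$.

Constants $c,C>0$ may change from line to line. They depend only on $\rho$, $\beta$, the bound $\theta_*$ below and, for the Gaussian layer, on $d$.

### 4.2 Problem statement

The network is

$$
y(p)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\psi(\langle w_j,p\rangle+\beta b_j)+\beta b_0,
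$$

where $w_j$ is a stochastic rounding of the buffer $\theta_j$. The feature vector $p$ includes the usual factor $n^{-1/2}$. We study two kinds of features.

- **Bounded features:** $\|p\|_\infty\le B/\sqrt n$.
- **Gaussian additional layer:** $p=Ux$ with $x\in\mathbb S^{d-1}$, where the rows $u_i\sim\mathcal N(0,\mathrm{Id}_d/n)$ of $U$ are independent and frozen.

The second is the model of Zhang et al. with their scale parameter set to $d$. Other values only rescale $\beta$ and the kernel.

**Assumption 1.** At initialization the parameters are independent, $a_j\sim\mathcal N(0,1)$, and all biases are zero. The buffer entries are i.i.d. with mean zero, variance $\rho>0$ and absolute value at most $\theta_*<1$.

**Assumption 2.** The gap $\gamma=\min_\alpha\min_{w\in\{\pm1\}^n}|\langle w,p_\alpha\rangle|$ is positive.

Assumption 2 holds for almost every dataset and makes the value of $\psi'(0)$ irrelevant. From now on it is part of the definition of a dataset.

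Each step of BinaryConnect draws fresh roundings and differentiates $\frac12\|y-z\|_{in}^2$ in $(a,b,w)$. It subtracts $\eta$ times this gradient from $(a,b,\theta)$ and clips $\theta$ to $[-1,1]$.

Let $\bar y_s\in\mathbb R^N$ be the mean of the outputs $y_s$ over the rounding at step $s$. We write

$$
r_s=\bar y_s-z,\qquad \zeta_s=y_s-\bar y_s
$$

for the residual and the rounding noise, and we study the loss $\frac12\|r_s\|_{in}^2$. By Jensen's inequality, the expected loss of a sampled binary network is at least as large.

### 4.3 The BinaryConnect kernel

Let $h_p(w)=\psi(\langle w,p\rangle)$ and $g_p(w)=\mathbb 1\{\langle w,p\rangle>0\}$. Define

$$
K(p,p')=\beta^2+\beta^2\langle g_p,g_{p'}\rangle_\rho+\langle h_p,h_{p'}\rangle_\rho+\sum_{i=1}^n\langle D_ih_p,\;p_i'g_{p'}\rangle_\rho,\tag{2}
$$

and let $\mathbf K=\frac1N(K(p_\alpha,p_{\alpha'}))_{\alpha,\alpha'}$.

The first three terms are positive semidefinite. The last pairs the finite difference that moves the mean output with the derivative that BinaryConnect computes, and it need not be symmetric.

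**Definition.** Let $\lambda$ be the largest modulus of a negative real eigenvalue of $\mathbf K$, or zero if there is none. Let $\Lambda$ be the smallest nonnegative number such that $\langle v,\mathbf Kv\rangle_{in}\ge-\Lambda\|v\|_{in}^2$ for all $v$.

Clearly $\lambda\le\Lambda$. We will bound $\lambda$ from below and $\Lambda$ from above.

### 4.4 Asymptotics during training

Call a step *typical* if its parameters satisfy $\frac1m\sum_ja_j^2\le2$ and $\beta|b_j|\le\gamma/2$ for all $j\ge1$.

**Lemma 1.** *Let $0<\eta\le1$, $t\ge1$, $0<\varepsilon\le\frac12$ and $\Gamma=\max_{0\le s\le t}\|(\mathrm{Id}-\eta\mathbf K)^s\|$. Define*

$$
\tilde r_0=r_0,\qquad \tilde r_{s+1}=\tilde r_s-\eta\mathbf K(\tilde r_s+\zeta_s).
$$

*If $m\ge(nNt\Gamma(1+1/\gamma)/\varepsilon)^C$, then with probability at least $1-\varepsilon$, every step $s\le t$ is typical and satisfies $\|r_s-\tilde r_s\|_{in}\le\varepsilon$.*

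**Proposition 2.** *Fix a dataset and $T>0$, and put $r(\tau)=e^{-\tau\mathbf K}r_0$. As $m\to\infty$ and then $\eta\to0$,*

$$
\max_{s:\,\eta s\le T}\|r_s-r(\eta s)\|_{in}\to0\quad\text{in probability}.
$$

*Moreover:*

1. *$\|r(\tau)\|_{in}\le e^{\Lambda\tau}\|r_0\|_{in}$ for all $\tau\ge0$.*
2. *If $\lambda>0$, there are labels in $\{\pm1\}$ such that, for each $\kappa\in(0,\frac12]$, with probability at least $1-\kappa$ we have $\|r(\tau)\|_{in}\ge\kappa N^{-1/2}e^{\lambda\tau}$ for all $\tau\ge0$.*

Both statements are proved in Appendix A. They show that the loss stays below a constant multiple of its initial value until time $1/\Lambda$, and that it can grow exponentially on the time scale $1/\lambda$.

## 5 Stability of binary weight neural network

### 5.1 Bounded features

For $n\ge7$, let $\ell$ be the largest even integer at most $n-5$, and let $Z^2=13+64\ell$. The dataset $\mathcal D_n$ consists of the 20 pairs

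$$
p=\frac1Z\big(\sigma(\mathbf 1_5-4e_k),\;8\sigma'\mathbf 1_\ell\big),\qquad z=\sigma\sigma',\qquad k\in[5],\quad\sigma,\sigma'\in\{\pm1\}.
$$

When $n$ is even, we append a zero coordinate. Since $16n\le Z^2\le64n$, these are unit vectors with $\|p\|_\infty\le2/\sqrt n$. Each $Z\langle w,p\rangle$ is an odd integer, so $\gamma\ge1/Z$.

**Theorem 3.**

1. *Every dataset with $\|p_\alpha\|_\infty\le B/\sqrt n$ for all $\alpha$ has $\Lambda\le CB^2/n$.*
2. *On $\mathcal D_n$ we have $\mathbf Kz=\mathbf K^\top z=-\lambda_nz$, where*
$$
\lambda_n\ge\frac{\rho}{3840\,n}.
$$
3. *A binary network with at most 20 hidden neurons fits $\mathcal D_n$ exactly. If $K$ is replaced by $K_\infty$ or by the NTK for real weights, then $z$ is an eigenvector with a positive eigenvalue of at least $c/n$.*

**Proof Sketch:** The finite difference and the derivative differ only near the kink of the ReLU. The Berry–Esseen theorem bounds this error by $O(n^{-1/2})$, and completing a square gives $O(1/n)$.

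On $\mathcal D_n$, the labels contribute to the update of the $\ell$ weights in the second block only when those weights sum to zero. The ReLU gate is then decided by the sign of $w_1+\dots+w_5-4w_k$. The sum of these five linear forms is $w_1+\dots+w_5$, but each of their signs is negatively correlated with that sum. The update therefore points the wrong way. Appendix B gives the exact calculation. ∎

The growth does not require a vanishing step size or an exponential width.

**Theorem 4.** *There are constants $\eta_0,C>0$ with the following property. Let $n\ge7$, $0<\eta\le\eta_0$, $L\ge2$ and $m\ge(nL/\eta)^C$. With probability at least $1-1/n$, BinaryConnect on $\mathcal D_n$ satisfies*

$$
\langle z,\bar y_s\rangle_{in}\le1-\tfrac12(1+\eta\lambda_n)^s,\qquad
\|r_s\|_{in}\ge\tfrac12(1+\eta\lambda_n)^s
$$

*for all $s$ with $(1+\eta\lambda_n)^s\le L$.*

The proof is in Appendix B.3. For fixed $n$ and $\eta$, the predictions become negatively correlated with the labels, and the loss reaches a positive power of the width.

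### 5.2 Gaussian additional layer

The example above relies on exact ties among many features. A Gaussian layer destroys this structure. It suppresses the instability exponentially but does not remove it.

**Theorem 5.** *Fix $d\ge3$. There is $c>0$ such that, with probability tending to one over $U$ as $n\to\infty$, the following hold.*

1. *Every dataset with $p_\alpha=Ux_\alpha$ and $x_\alpha\in\mathbb S^{d-1}$ has $\Lambda\le e^{-cn}$.*
2. *Some such dataset with six points has $\lambda\ge4^{-n}n^{-2}$.*

**Proof Sketch:** An absolute bound on the bias gives only a polynomial rate. For part 1 we instead prove a relative bound: for every residual, the bias is at most half the size of the update, up to an exponentially small error. We first discard frequencies above a small multiple of $\sqrt n$. On the remaining frequencies, the redundancy of the rows of $U$ yields a Bernstein-type inequality that controls all higher derivatives by the first.

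For part 2, we place two points on opposite sides of the kink of a single binary weight vector. The kernel is continuous across this kink in its first argument and jumps in its second. With a third point, this produces a negative determinant. Adding the three antipodes reduces the bias terms to a constant. The details are in Appendix C. ∎

**Remark 6.** Zhang et al. suggest treating raw inputs that lie in a low-dimensional subspace as outputs of the additional layer. The points of $\mathcal D_n$ have bounded entries and span a subspace of dimension six. By Theorems 3 and 5, this identification can change the stable training time by an exponential factor.

## 6 Discussion

The description of BinaryConnect as kernel gradient descent cannot be made uniform in the data and the training time by taking a large finite fan-in. In the wide limit, the worst-case stable time is $\Theta(d_1)$ for bounded features and $e^{\Theta(d_1)}$ behind a Gaussian layer.

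These are worst-case statements. The six points in Theorem 5 depend on $U$, and Lemma 1 requires an exponential width to exhibit their growth. Our upper bounds control the loss; they do not assert that the trajectory stays close to that of $K_\infty$. Two questions remain open:

1. What is the constant in the exponent of Theorem 5, and how does it depend on $d$?
2. Is the stable time polynomial when the additional layer has random $\pm1$ entries? Such a layer violates condition (G3) in Appendix C.1.

## A Linearization of BinaryConnect

### A.1 Proof of Lemma 1

Let $P=nNt\Gamma(1+1/\gamma)/\varepsilon\ge2$. Write $\mathrm{poly}$ for any quantity bounded by a fixed power of $P\log m$. None of these powers will depend on the step.

Let $\Theta_j=(a_j,b_j,\theta_j)$ and

$$
\varphi_\alpha(a,b,\theta)=a\,\mathbb E_\theta\psi(\langle w,p_\alpha\rangle+\beta b).
$$

Let $\hat G_\alpha$ be the gradient of $a\psi(\langle w,p_\alpha\rangle+\beta b)$ in $(a,b,w)$, and let $\bar G_\alpha=\mathbb E_\theta\hat G_\alpha$. Consider the convex set

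$$
\mathcal R=\{|a|\le1+\log m,\ \ \beta|b|\le\gamma/2,\ \ \theta\in[-1,1]^n\}.
$$

On $\mathcal R$ we have $\psi(\langle w,p_\alpha\rangle+\beta b)=h_{p_\alpha}(w)+\beta b\,g_{p_\alpha}(w)$, so $\varphi_\alpha$ and $\bar G_\alpha$ are polynomials. By (1), differentiating in $\theta_i$ applies $D_i$ to the integrand, which does not increase its supremum. Hence $\hat G_\alpha$, $\nabla\bar G_\alpha$, $\nabla\varphi_\alpha$ and $\nabla^2\varphi_\alpha$ have norms at most $\mathrm{poly}$ on $\mathcal R$.

**Concentration.** At initialization, (1) and $\mathbb Ea_j^2=1$ give

$$
\beta^2+\mathbb E\langle\nabla\varphi_\alpha,\bar G_{\alpha'}\rangle=K(p_\alpha,p_{\alpha'}).
$$

By Gaussian tails, Chebyshev's inequality and a union bound, with probability at least $1-\varepsilon/2$ we have $\max_j|a_j|\le\log m$, $\frac1m\sum_ja_j^2\le\frac32$, $\|r_0\|_\infty\le\mathrm{poly}$, and

$$
\Big|\beta^2+\frac1m\sum_j\langle\nabla\varphi_\alpha,\bar G_{\alpha'}\rangle(\Theta_j)-K(p_\alpha,p_{\alpha'})\Big|\le\frac{\mathrm{poly}}{\sqrt m}\quad\text{for all }\alpha,\alpha'.\tag{3}
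$$

Given the past, the roundings of different neurons are independent. We apply Chebyshev's inequality conditionally. Outside an event of probability $\varepsilon/2$, every step $s<t$ at which all $\Theta_j$ lie in $\mathcal R$ satisfies

$$
\|\zeta_s\|_\infty\le\mathrm{poly},\qquad
\Big|\frac1m\sum_j\langle\nabla\varphi_\alpha,\hat G_{\alpha'}-\bar G_{\alpha'}\rangle(\Theta_j,w_j)\Big|\le\frac{\mathrm{poly}}{\sqrt m}\quad\text{for all }\alpha,\alpha'.\tag{4}
$$

**Induction.** Suppose that at all steps $u\le s$ no clipping has occurred, all $\Theta_j$ lie in $\mathcal R$, and $\|r_u-\tilde r_u\|_{in}\le\varepsilon$. Unrolling the recursion for $\tilde r$ gives $\|\tilde r_u\|_{in}\le\mathrm{poly}$, and hence $\|r_u+\zeta_u\|_\infty\le\mathrm{poly}$. The increment of $\Theta_j$ at step $u$ is

$$
-\frac{\eta}{N\sqrt m}\sum_\alpha(r_u+\zeta_u)_\alpha\hat G_\alpha.
$$

Thus each $\Theta_j$ moves by at most $\mathrm{poly}/\sqrt m$ up to step $s+1$. For $m\ge P^C$, this is less than $\min\{1/10,\,1-\theta_*,\,\gamma/(2\beta)\}$. So no clipping occurs, the parameters remain in $\mathcal R$, and step $s+1$ is typical.

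The same displacement bound shows that (3) persists with a larger $\mathrm{poly}$. Taylor's theorem for $\bar y=m^{-1/2}\sum_j\varphi(\Theta_j)+\beta b_0$, together with (3) and (4), gives

$$
r_{u+1}=r_u-\eta\mathbf K(r_u+\zeta_u)+\mathrm{err}_u,\qquad\|\mathrm{err}_u\|_{in}\le\mathrm{poly}/\sqrt m.
$$

Therefore $\|r_{s+1}-\tilde r_{s+1}\|_{in}\le t\Gamma\,\mathrm{poly}/\sqrt m\le\varepsilon$, which closes the induction. ∎

### A.2 Proof of Proposition 2

Let $\mathbf A=\mathrm{Id}-\eta\mathbf K$. For small $\eta$ and $\eta s\le T$, the matrices $\mathbf A^{\pm s}$ are uniformly bounded, and $\mathbf A^s-e^{-\eta s\mathbf K}\to0$ uniformly as $\eta\to0$. We have

$$
\tilde r_s-\mathbf A^sr_0=-\eta\,\mathbf A^s\sum_{u<s}\mathbf A^{-u-1}\mathbf K\zeta_u.
$$

Replace $\zeta_u$ by zero at steps that are not typical. This changes nothing on the event of Lemma 1. Since $\psi$ is 1-Lipschitz, each coordinate of the modified $\zeta_u$ has conditional variance at most $8$. The sum is therefore a martingale with second moment $O(1/\eta)$. By Doob's inequality, the right side is uniformly $O(\sqrt\eta)$ in probability. Lemma 1 now gives the convergence.

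Part 1 follows from $\frac d{d\tau}\|r\|_{in}^2=-2\langle r,\mathbf Kr\rangle_{in}\le2\Lambda\|r\|_{in}^2$.

For part 2, take $v$ with $\mathbf K^\top v=-\lambda v$ and $\|v\|_{in}=1$. Choose signs $z_\alpha$ with $z_\alpha v_\alpha=|v_\alpha|$, so that $q:=\langle v,z\rangle_{in}\ge N^{-1/2}$. Given the buffers, $\langle v,\bar y_0\rangle_{in}$ is a centered Gaussian. Any centered Gaussian density is at most $1/(4|x|)$ at $x\ne0$. Hence

$$
\mathbb P\big(|\langle v,r_0\rangle_{in}|\le\kappa q\big)=\mathbb P\big(|\langle v,\bar y_0\rangle_{in}-q|\le\kappa q\big)\le\kappa.
$$

Finally, $\langle v,r(\tau)\rangle_{in}=e^{\lambda\tau}\langle v,r_0\rangle_{in}$. ∎

## B Stability with bounded features

### B.1 Proof of Theorem 3, part 1

Define

$$
F(p)=\big(\beta,\ \beta g_p,\ h_p,\ (D_ih_p)_i\big),\qquad G(p)=\big(\beta,\ \beta g_p,\ h_p,\ (p_ig_p)_i\big),
$$

with the inner product $\langle\cdot,\cdot\rangle_\rho$ in each component. For $v\in\mathbb R^N$, put $Fv=\frac1N\sum_\alpha v_\alpha F(p_\alpha)$, and define $Gv$ in the same way. Then $\mathbf K=F^*G$. Since $|D_ih_p|\le|p_i|$, we have $\|F\|^2\le2\beta^2+8$.

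The finite difference $D_ih_p$ equals $p_i$ times an average of $\psi'$ over a segment of length $2|p_i|$ with endpoint $\langle w,p\rangle$. Hence

$$
|D_ih_p-p_ig_p|\le|p_i|\,\mathbb 1\{|\langle w,p\rangle|\le2\|p\|_\infty\}.
$$

Given $\theta$, the sum $\langle w,p\rangle$ has variance at least $(1-\theta_*^2)\|p\|^2$, and its centered summands are bounded by $2\|p\|_\infty$. By the Berry–Esseen theorem, the indicator has conditional mean at most $C\|p\|_\infty/\|p\|$. Summing squares over $i$ gives $\|F(p)-G(p)\|\le C\|p\|_\infty$. Thus $\Delta:=\|F-G\|\le CB/\sqrt n$.

For $\|v\|_{in}=1$,

$$
\langle v,\mathbf Kv\rangle_{in}=\langle Fv,Gv\rangle\ge\|Gv\|^2-\Delta\|Gv\|\ge\tfrac12\|Gv\|^2-\tfrac12\Delta^2.
$$

This proves $\Lambda\le CB^2/n$. Since $\|\mathbf Kv\|_{in}\le\|F\|\|Gv\|$, the same inequality also gives

$$
\|\mathrm{Id}-\eta\mathbf K\|^2\le1+\eta\Delta^2\qquad\text{for }\eta\le(2\beta^2+8)^{-1}.\tag{5}
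$$

∎

### B.2 Proof of Theorem 3, parts 2 and 3

**Symmetry.** The kernel (2) is unchanged when the same signed permutation is applied to both arguments. Consider the group generated by permutations of the first five coordinates and by sign changes of either block. It acts transitively on the inputs of $\mathcal D_n$ and multiplies $z$ by a character. By transitivity, every vector that transforms by this character is a multiple of $z$. So $z$ is an eigenvector of both $\mathbf K$ and $\mathbf K^\top$, with eigenvalue $\langle Fz,Gz\rangle$.

**The components of $Fz$ and $Gz$.** Put

$$
M=\sum_{i=1}^5w_i,\qquad M_k=M-4w_k,\qquad R=\sum_{j=6}^{5+\ell}w_j.
$$

Then $Z\langle w,p\rangle=\sigma M_k+8\sigma'R$, $|M_k|\le7$ and $\sum_kM_k=M$.

The labels sum to zero, antipodal points have equal labels, and $g_p+g_{-p}=1$. So both bias components vanish. The third component is

$$
H=\frac1{20Z}\sum_k\big(|8R+M_k|-|8R-M_k|\big)=\frac{M\operatorname{sgn}R}{10Z}.\tag{6}
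$$

The remaining components of $Fz$ are the functions $D_iH$. For $i\le5$, the corresponding component of $Gz$ is

$$
\frac1{20Z}\sum_k(1-4\delta_{ik})\big(\operatorname{sgn}(8R+M_k)+\operatorname{sgn}(8R-M_k)\big)=\frac{\operatorname{sgn}R}{10Z}=D_iH.
$$

For $6\le j\le5+\ell$, it is

$$
\frac8{20Z}\sum_k\big(\operatorname{sgn}(8R+M_k)-\operatorname{sgn}(8R-M_k)\big)=\frac{8}{10Z}\,\mathbb 1\{R=0\}\sum_k\operatorname{sgn}M_k,
$$

whereas $D_jH=\frac1{10Z}M\,D_j\operatorname{sgn}R$.

**The inner product.** We have $\operatorname{sgn}M_k=-w_k$ unless $w_1=\dots=w_5$, in which case $\operatorname{sgn}M_k=w_k$. Therefore

$$
\langle M,\operatorname{sgn}M_k\rangle_\rho=\rho\Big(-1+2\cdot5\cdot\frac1{16}\Big)=-\frac{3\rho}8.
$$

Since $\ell$ is even, $D_j\operatorname{sgn}R=\frac12\mathbb 1\{|R-w_j|=1\}$. This is also the average of $\mathbb 1\{R=0\}$ over $w_j$. Let $\Sigma(\rho)=\|\operatorname{sgn}R\|_\rho^2$, which is a polynomial in $\rho$. The Fourier expansion gives

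$$
\sum_j\langle D_j\operatorname{sgn}R,\mathbb 1\{R=0\}\rangle_\rho=\sum_j\|D_j\operatorname{sgn}R\|_\rho^2=\Sigma'(\rho).
$$

The two blocks are independent and $\|M\|_\rho^2=5\rho$. Adding the contributions,

$$
\langle Fz,Gz\rangle=\frac{5\rho\Sigma+5\Sigma-15\rho\Sigma'}{100Z^2}=\frac{(1+\rho)\Sigma-3\rho\Sigma'}{20Z^2}.
$$

The polynomial $\Sigma$ has nonnegative coefficients and no constant term, so $\rho\Sigma'\ge\Sigma$. Its linear coefficient is $(\mathbb E|R|)^2/\ell$. By Hölder's inequality,

$$
(\mathbb E|R|)^2\ge\frac{(\mathbb ER^2)^3}{\mathbb ER^4}\ge\frac\ell3.
$$

Thus $\Sigma\ge\rho/3$, and

$$
\lambda_n\ge\frac{\Sigma}{20Z^2}\ge\frac{\rho}{3840\,n}.
$$

**Part 3.** By the same symmetry, $z$ is an eigenvector for the kernel $\langle h_p,h_{p'}\rangle_\rho$, with eigenvalue $\|H\|_\rho^2>0$. Hence $z$ lies in the span of the vectors $(h_{p_\alpha}(w))_\alpha\in\mathbb R^{20}$, and at most 20 of them are needed.

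Symmetry also applies to $K_\infty$, including the case $\rho=1$. Keeping only its quadratic term, the eigenvalue of $z$ is at least

$$
\frac\rho{2\pi}\Big\|\frac1{20}\sum_\alpha z_\alpha p_\alpha p_\alpha^\top\Big\|_F^2=\frac\rho{2\pi}\cdot10\ell\Big(\frac8{5Z^2}\Big)^2\ge\frac cn.
$$

∎

### B.3 Proof of Theorem 4

Choose $\eta_0$ so that (5) applies and $\eta\lambda_n\le1$. This is possible because $\lambda_n\le\Lambda\le C/n$. All relevant steps satisfy

$$
s\le t:=\lceil2\log L/(\eta\lambda_n)\rceil.
$$

By (5) and the lower bound on $\lambda_n$, we have $\Gamma\le e^{C\eta t/n}\le L^{C'}$. Since $\gamma\ge1/Z$, Lemma 1 applies with $\varepsilon=1/(4n)$ and $m\ge(nL/\eta)^C$.

At a typical step the biases cancel as in Appendix B.2, so

$$
\langle z,y\rangle_{in}=m^{-1/2}\sum_ja_jH(w_j).
$$

By (6), $H^2\le1/(64n)$. Hence $\langle z,\zeta_s\rangle_{in}$ has conditional variance at most $2/(64n)$ at a typical step. Also, $\langle z,\bar y_0\rangle_{in}$ has mean zero and variance at most $1/(64n)$.

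Since $\mathbf K^\top z=-\lambda_nz$,

$$
\frac{\langle z,\tilde r_s\rangle_{in}}{(1+\eta\lambda_n)^s}+1=\langle z,\bar y_0\rangle_{in}+\sum_{u<s}\frac{\eta\lambda_n\langle z,\zeta_u\rangle_{in}}{(1+\eta\lambda_n)^{u+1}}.
$$

Replace $\zeta_u$ by zero at steps that are not typical. The squares of the coefficients in the sum add up to at most one, so the right side becomes a martingale with second moment at most $3/(64n)$. By Doob's inequality, it stays below $1/4$ except with probability $3/(4n)$.

Combining this with Lemma 1, with probability at least $1-1/n$ we have, for all $s\le t$,

$$
\langle z,r_s\rangle_{in}\le-\tfrac34(1+\eta\lambda_n)^s+\tfrac14\le-\tfrac12(1+\eta\lambda_n)^s.
$$

Both claims follow, because $\|z\|_{in}=1$. ∎

## C Stability with the Gaussian additional layer

### C.1 Good initialization of the additional layer

Let $\tilde u_i=\sqrt n\,u_i$. Choose $C_0$ such that $\mathbb E[\tilde u_1\tilde u_1^\top\mathbb 1\{\|\tilde u_1\|\le C_0\}]\succeq\frac34\mathrm{Id}$, and put $C_1=2\,\mathbb E\|\tilde u_1\|^6e^{4\|\tilde u_1\|}$. Fix $c_0\in(0,1]$ with

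$$
C_0c_0\le\tfrac13,\qquad64C_1c_0^4\le\rho.
$$

Let $J=\{j:\|\tilde u_j\|\le C_0\}$ and $\Omega=c_0\sqrt n$.

**Lemma 7.** *There is $\kappa\in(0,\frac12)$ such that, with probability tending to one:*

- *(G1) $\sum_{j\in J}u_ju_j^\top\succeq\frac12\mathrm{Id}$ and $\sum_ju_ju_j^\top\preceq4\,\mathrm{Id}$.*
- *(G2) $\frac1n\sum_i\|\tilde u_i\|^6e^{4\|\tilde u_i\|}\le C_1$.*
- *(G3) $\sum_j\sin^2\langle u_j,\xi\rangle\ge\kappa n$ whenever $\Omega\le\|\xi\|\le e^{2\kappa n}$.*

*Proof.* (G1) and (G2) follow from the law of large numbers.

In (G3), each summand has mean at least $\frac12(1-e^{-2c_0^2})=:4\kappa_0$. For fixed $\xi$, Hoeffding's inequality shows that the sum is below $2\kappa_0n$ with probability at most $e^{-8\kappa_0^2n}$. Take $\kappa=\kappa_0^2/d$. The shell has a 1-net with at most $3^de^{2\kappa_0^2n}$ points, so a union bound covers the net. Under (G1), the sum has Lipschitz constant at most $\sum_j\|u_j\|\le2\sqrt{dn}$. For large $n$ it is therefore at least $\kappa_0n\ge\kappa n$ on the whole shell. ∎

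### C.2 Proof of Theorem 5, part 1

Assume (G1)–(G3), and let $n$ be large. Fix $v$ with $\|v\|_{in}=1$. The signed measure $\mu=\frac1N\sum_\alpha v_\alpha\delta_{x_\alpha}$ has total variation at most one.

For a function $f$ on $\mathbb R^n$ that is differentiable at the vertices of the cube, put

$$
Q(f)=\sum_i\langle D_if,\partial_if\rangle_\rho.
$$

By (2), $\langle v,\mathbf Kv\rangle_{in}\ge Q(\int h_{Ux}\,d\mu)$. Write $\psi(s)=(s+|s|)/2$. For the linear part, $D_i$ and $\partial_i$ give the same constant. For the absolute value, both give odd functions, which are orthogonal to constants. Hence

$$
\langle v,\mathbf Kv\rangle_{in}\ge\tfrac14Q(A),\qquad A(w)=\int|\langle w,Ux\rangle|\,d\mu(x).\tag{7}
$$

**Step 1: Truncating the frequencies.** Let $W=e^{\kappa n}$. Recall that

$$
|s|=\frac2\pi\int_0^\infty\frac{1-\cos\omega s}{\omega^2}\,d\omega,\qquad\operatorname{sgn}s=\frac2\pi\int_0^\infty\frac{\sin\omega s}\omega\,d\omega.
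$$

Let $\phi(s)$ be the first expression with the integral restricted to $[1/W,\Omega]$. Then $\phi'(s)$ is the same restriction of the second. For a unit vector $x$ and $S=\langle w,Ux\rangle$, we claim that

$$
\big\||S|-\phi(S)-\mathrm{const}\big\|_\rho+\big\|\operatorname{sgn}S-\phi'(S)\big\|_\rho\le e^{-cn}.\tag{8}
$$

We bound the three omitted ranges.

- For $\omega<1/W$, the bound $|S|\le2\sqrt n$ gives a contribution of at most $Cn/W$.
- For $\Omega<\omega\le W$, condition (G3) gives
$$
\|\cos\omega S\|_\rho^2+\|\sin\omega S\|_\rho^2=\prod_j\big(1-(1-\rho)\sin^2\langle u_j,\omega x\rangle\big)\le e^{-(1-\rho)\kappa n}.
$$
After removing a constant, this range contributes at most $Cne^{-(1-\rho)\kappa n/2}$.
- For $\omega>W$, the first integral is at most $C/W$. The second has absolute value at most $C(1+W^2S^2)^{-1/2}$. Splitting the following integral at $\Omega/W$ and $W$, and using (G3), gives
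$$
\mathbb E\frac1{1+W^2S^2}=\int_0^\infty e^{-s}\prod_j\cos\langle u_j,sWx\rangle\,ds\le\frac\Omega W+e^{-\kappa n/2}+e^{-W}.
$$

This proves (8).

Let $\tilde A=\int\phi(\langle w,Ux\rangle)\,d\mu(x)$. The operator $D_i$ annihilates constants and has norm at most $\rho^{-1/2}$. Also, $|D_iA|$, $|\partial_iA|$ and $|(Ux)_i|$ are at most $2$. Thus (8) implies

$$
|Q(A)-Q(\tilde A)|\le Cne^{-cn}.\tag{9}
$$

Substituting $\xi=\pm\omega x$, we can write

$$
\tilde A(w)=\mathrm{const}+\int e^{\mathrm i\langle w,U\xi\rangle}\,d\nu(\xi).
$$

Here $\nu$ is a finite, even, real signed measure on $\{\|\xi\|\le\Omega\}$, and $\int\|\xi\|\,d|\nu|\le\log(\Omega W)\le n$. We abbreviate $\nu[f]=\int f\,d\nu$.

**Step 2: Fourier expansion on the cube.** Put

$$
q_j=\langle u_j,\xi\rangle,\qquad\chi_I=\prod_{j\in I}\sin q_j\prod_{j\notin I}\cos q_j,\qquad\text{so that }\sum_I\chi_I^2=1.
$$

For $i\notin I$, the Fourier coefficients of $D_i\tilde A$ and $\partial_i\tilde A$ at $I$ are $\mathrm i^{|I|+1}\nu[\chi_{I\cup i}]$ and $\mathrm i^{|I|+1}\nu[q_i\chi_I]$. Both vanish when $|I|$ is even, because $\nu$ is even. For $i\in I$, the coefficient of $D_i\tilde A$ is zero. Therefore

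$$
Q(\tilde A)=\sum_I\sum_{i\notin I}\rho^{|I|}\,\nu[\chi_{I\cup i}]\,\nu[q_i\chi_I]\ge P^2-P\Delta,\tag{10}
$$

where $P,\Delta\ge0$ are defined by

$$
P^2=\sum_I\sum_{i\notin I}\rho^{|I|}\nu[q_i\chi_I]^2,\qquad\Delta^2=\sum_I\sum_{i\notin I}\rho^{|I|}\nu[\chi_{I\cup i}-q_i\chi_I]^2.
$$

**Step 3: A Bernstein-type inequality.** Using the Euclidean norm on tensors, define

$$
\mathcal M_r^2=\sum_I\rho^{|I|}\big\|\nu[\xi^{\otimes r}\chi_I]\big\|^2\quad(r\ge1),\qquad\mathcal M=\sup_{r\ge1}\frac{\mathcal M_r}{\Omega^{r-1}}.
$$

Let $k=\lfloor\rho\Omega^2/64\rfloor$ and $E=n\rho^{k/2}$. We claim that

$$
\mathcal M\le2P+2E.\tag{11}
$$

Minkowski's inequality and $\sum_I\chi_I^2=1$ show that $\mathcal M\le n$. They also show that the sets with $|I|\ge k$ contribute at most $(E\Omega^{r-1})^2$ to $\mathcal M_r^2$.

Let $\epsilon=C_0/\sqrt n$, so that $\epsilon\Omega\le\frac13$ and $k\epsilon^2\le\frac14$. For $|I|<k$, (G1) gives $\sum_{j\in J\setminus I}u_ju_j^\top\succeq\frac14\mathrm{Id}$. Applying this in one slot of the tensor, we obtain for all $r\ge0$

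$$
\mathcal M_{r+1}\le E\Omega^r+2\Big(\sum_{|I|<k}\ \sum_{j\in J\setminus I}\rho^{|I|}\big\|\nu[q_j\xi^{\otimes r}\chi_I]\big\|^2\Big)^{1/2}.\tag{12}
$$

In particular, $\mathcal M_1\le E+2P$.

Now let $r\ge1$. For $j\in J\setminus I$ we have $|q_j|\le\frac13$ and $\chi_{I\cup j}=\chi_I\tan q_j$. The Taylor series of the tangent gives

$$
q_j\chi_I=\chi_{I\cup j}-\sum_{l\ge1}\tau_l\,q_j^{2l+1}\chi_I,\qquad0<\tau_l\le\tfrac13.
$$

We substitute this into (12) and use the triangle inequality. Each set $I\cup j$ arises at most $k$ times, so the first term contributes at most $2\sqrt{k/\rho}\,\mathcal M_r\le\frac\Omega4\mathcal M_r$. For the other terms, we use the upper bound of (G1) in one slot and $\|u_j\|\le\epsilon$ in $2l$ further slots:

$$
\sum_{j\in J}\big\|\nu[q_j^{2l+1}\xi^{\otimes r}\chi_I]\big\|^2\le4\epsilon^{4l}\big\|\nu[\xi^{\otimes(r+2l+1)}\chi_I]\big\|^2.
$$

Consequently,

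$$
\frac{\mathcal M_{r+1}}{\Omega^r}\le E+\frac14\mathcal M+\frac43\sum_{l\ge1}(\epsilon\Omega)^{2l}\mathcal M\le E+\frac5{12}\mathcal M.
$$

Since $\mathcal M$ is finite, $\mathcal M\le\max\{\mathcal M_1,2E\}$. This proves (11).

**Step 4: The relative bias bound.** Let $f(q)=\sin q-q\cos q$. For $i\notin I$,

$$
\chi_{I\cup i}-q_i\chi_I=f(q_i)\cos(q_i)\,\chi_I+f(q_i)\sin(q_i)\,\chi_{I\cup i}.
$$

Since $f(q)=\sum_{l\ge1}(-1)^{l+1}\frac{2l}{(2l+1)!}q^{2l+1}$, the Taylor coefficients of $f\cos$ and $f\sin$ are bounded in absolute value by those of $q^3e^{2q}$. For each $r\ge1$,

$$
\Big(\sum_I\rho^{|I|}\nu[q_i^r\chi_I]^2\Big)^{1/2}\le\|u_i\|^r\mathcal M_r\le\frac{\mathcal M}\Omega\,(c_0\|\tilde u_i\|)^r.
$$

We sum the two Taylor series. Reindexing $I\cup i$ in the second costs a factor $\rho^{-1/2}$. By (G2),

$$
\Delta^2\le(1+\rho^{-1/2})^2\frac{\mathcal M^2}{\Omega^2}\sum_i(c_0\|\tilde u_i\|)^6e^{4\|\tilde u_i\|}\le\frac{4C_1c_0^4}\rho\mathcal M^2\le\frac{\mathcal M^2}{16}.
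$$

Thus $\Delta\le(P+E)/2$ by (11), and (10) gives

$$
Q(\tilde A)\ge\tfrac12P(P-E)\ge-\tfrac18E^2=-\tfrac18n^2\rho^k.
$$

Since $k\ge cn$, combining this with (7) and (9) yields $\Lambda\le e^{-cn}$. ∎

### C.3 Proof of Theorem 5, part 2

**Step 1: Reduction to a $3\times3$ matrix.** Put

$$
X=U^\top w,\qquad X'=U^\top w',\qquad Y=X'+\frac{X-\rho X'}{1-\rho^2}.
$$

By (1), the last two terms of $K(Ux,Ux')$ sum to

$$
\mathbb E\big[\psi(\langle X,x\rangle)\,\mathbb 1\{\langle X',x'\rangle>0\}\,\langle Y,x'\rangle\big].
$$

The law of $(w,w')$ is invariant under a simultaneous sign change. Hence, for inputs satisfying Assumption 2,

$$
\begin{aligned}
K^+(x,x')&:=2K(Ux,Ux')+2K(Ux,-Ux')\\
&=5\beta^2+\mathbb E\big[\,|\langle X,x\rangle|\operatorname{sgn}\langle X',x'\rangle\,\langle Y,x'\rangle\big].
\end{aligned}\tag{13}
$$

Take a dataset of three points and their antipodes. The vectors with equal entries at antipodal points form an invariant subspace of $\mathbf K$. On it, $\mathbf K$ acts as $\mathbf K^+/12$, where $\mathbf K^+$ is the $3\times3$ matrix of (13).

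**Step 2: The points.** The vector $\bar u=\sum_iu_i$ is standard Gaussian. Choose orthonormal vectors $e_1=\bar u/\|\bar u\|$, $e_2$, $e_3$ as measurable functions of $\bar u$. Subscripts on $X,X',Y$ denote coordinates along these vectors.

Given $\bar u$, the vectors $Ue_2$ and $Ue_3$ are independent centered Gaussians with covariance $\frac1n(\mathrm{Id}-\mathbf 1\mathbf 1^\top/n)$. For each fixed $w\ne\pm\mathbf 1$, the ratio $X_2/X_3$ is therefore standard Cauchy. Set $\epsilon=2^{-n}/n$. By a union bound, with probability at least $1-1/n$,

$$
|X_2|>\epsilon|X_3|\qquad\text{for all }w\ne\pm\mathbf 1.\tag{14}
$$

For $w=\pm\mathbf 1$, we have $X=\pm\|\bar u\|e_1$. Our three points are

$$
x_\pm=\frac{e_2\pm\epsilon e_3\pm\delta e_1}{\sqrt{1+\epsilon^2+\delta^2}},\qquad x_*=\frac{e_1+e_2+e_3}{\sqrt3}.
$$

By (14), the points $x_\pm$ satisfy Assumption 2 for all sufficiently small $\delta>0$. The point $x_*$ satisfies it almost surely.

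Let $\iota=\mathbb 1\{w'=\mathbf 1\}-\mathbb 1\{w'=-\mathbf 1\}$. As $\delta\downarrow0$, (14) gives

$$
|\langle X,x_\pm\rangle|\to\frac{|X_2|\pm\epsilon\operatorname{sgn}(X_2)X_3}{\sqrt{1+\epsilon^2}},\qquad\operatorname{sgn}\langle X',x_\pm\rangle\to\operatorname{sgn}X_2'\pm\iota.
$$

So $\mathbf K^+$ converges to a matrix $\mathbf K_0^+$.

**Step 3: Rescaling the determinant.** In $\mathbf K_0^+$, replace the rows of $x_\pm$ by their half-sum and half-difference, and do the same for the columns. Divide the difference row by $\epsilon$, and multiply the difference column by $2^{n-1}$. The resulting matrix $\mathbf B$ satisfies

$$
\det\mathbf K_0^+=8\cdot4^{-n}n^{-1}\det\mathbf B.\tag{15}
$$

Apart from factors $(1+\epsilon^2)^{-1/2}\to1$, its entries are $\mathbb E[f_a\gamma_b]$, with $5\beta^2$ added in the four corners. The row functions are

$$
f_1=|X_2|,\qquad f_2=\operatorname{sgn}(X_2)X_3,\qquad f_3=|\langle X,x_*\rangle|,
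$$

and the column functions are

$$
\begin{aligned}
\gamma_1&=\operatorname{sgn}(X_2')Y_2+\epsilon\,\iota Y_3,\\
\gamma_2&=2^{n-1}\iota Y_2+\tfrac1{2n}\operatorname{sgn}(X_2')Y_3,\\
\gamma_3&=\operatorname{sgn}\langle X',x_*\rangle\,\langle Y,x_*\rangle.
\end{aligned}
$$

When $\|U\|\le2$, the second terms of $\gamma_1$ and $\gamma_2$ contribute $O(1/n)$. Each $f_a$ is even in $w$, and $X_2'=0$ when $\iota\ne0$. Hence

$$
2^{n-1}\mathbb E[f_a\,\iota\,Y_2]=\frac{\mathbb E[f_aX_2\mid w'=\mathbf 1]}{1-\rho^2}.
$$

**Step 4: The Gaussian limit.** Condition on $\bar u$. In probability, $U^\top U\to\mathrm{Id}$ and $\max_i\|u_i\|\to0$. The Lindeberg central limit theorem gives two limits:

- $(X,X')$ converges to a pair of standard Gaussian vectors with cross-covariance $\rho\,\mathrm{Id}$.
- Given $w'=\mathbf 1$, $X$ converges to $\mathcal N(\rho\bar u,(1-\rho^2)\mathrm{Id})$.

The integrands are almost everywhere continuous with at most quadratic growth, and the fourth moments are bounded. So the expectations converge as well.

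By Gaussian integration by parts and the arcsine formulas, the Gaussian value of (13) for unit vectors with inner product $t$ is

$$
k(t)=5\beta^2+\frac2\pi\Big(\sqrt{1-\rho^2t^2}+(1+\rho)\,t\arcsin\rho t\Big).
$$

Both $k$ and $k'$ are positive on $(0,1]$. With $t=1/\sqrt3$, we obtain

$$
\mathbf B=\begin{pmatrix}k(1)&0&k(t)\\0&0&t\,k'(t)\\k(t)&V&k(1)\end{pmatrix}+o_{\mathbb P}(1),\qquad V=t\left(2\Phi\Big(\frac{\rho t\|\bar u\|}{\sqrt{1-\rho^2}}\Big)-1\right),
$$

where $\Phi$ is the standard normal distribution function. The entries outside the corners are computed as follows.

- Entry $(1,2)$ vanishes because $X_2$ is symmetric in the conditional limit.
- Entries $(2,1)$ and $(2,2)$ vanish because $X_3$ is centered and independent of the other factors.
- Entry $(2,3)$ is the derivative of $k(\langle e_2\cos s+e_3\sin s,x_*\rangle)$ at $s=0$.
- Entry $(3,2)$ equals $t\,\mathbb E\operatorname{sgn}\langle X,x_*\rangle$ under the conditional limit, by integration by parts in $X_2$.

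It follows that

$$
\det\mathbf B=-k(1)\,t\,k'(t)\,V+o_{\mathbb P}(1).
$$

The variable $V$ is almost surely positive, and its law does not depend on $n$. Hence $\det\mathbf B\le-n^{-1/2}$ with probability tending to one. By (15), for sufficiently small $\delta>0$,

$$
\det\mathbf K^+\le-4^{-n}n^{-3/2}.
$$

A real matrix with negative determinant has a negative real eigenvalue. When $\|U\|\le2$, all three eigenvalues of $\mathbf K^+$ have modulus at most $C$, so this negative eigenvalue has modulus at least $c\,4^{-n}n^{-3/2}$. By Step 1, $\lambda\ge4^{-n}n^{-2}$ for large $n$. ∎
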